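# Distance-Based Influence Maximization: Resampling and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The *distance-based influence* of a set of seed nodes is the sum, over all nodes, of a decaying function of their distance from the seeds. Cohen, Delling, Pajor, and Werneck [2014] gave a near-linear time algorithm, α-SKIM, that orders the nodes so that every prefix has nearly the approximation ratio of exact greedy selection. It updates weighted samples and shortest-path distances after each new seed, and much of its analysis concerns the cost of these updates.

We give a short proof of the result using an algorithm without such updates. The algorithm has logarithmically many phases. Each phase draws a fresh unweighted sample and runs greedy on it, with a little noise added to the scores. One Chernoff bound gives the approximation ratio, and one comparison between two runs gives the running time.

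Two of the three terms in the original time bound improve. The third has $\log^2 n$ where the original statement has $\log n$ and the original proof gives $\log^3 n$. We show that α-SKIM itself requires $\log^2 n$ there.

## 1. Introduction

The *influence* of a set $S$ of nodes in a network is commonly measured by letting every node pick the member of $S$ that is most useful to it and summing these utilities. With *reachability-based* utility [12], a seed is worth $1$ to each node it can reach. With *threshold* utility [7], the path must also be short. Cohen et al. [6] studied the common generalization in which a seed at distance $d$ is worth $\alpha(d)$, for an arbitrary non-increasing $\alpha$. Influence is then averaged over several edge-weighted graphs, called *instances*, on the same $n$ nodes.

*Influence maximization* asks for $s$ seeds of maximum influence. Greedy selection achieves the ratio $1-(1-1/s)^s$ for all $s$ at once [13], and improving on the limit $1-1/e$ is NP-hard [8]. Exact greedy is slow, however, because a sparse graph can define a dense matrix of utilities.

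The main theorem of [6] states that α-SKIM achieves the ratio $1-(1-1/s)^s-\epsilon$ for all prefixes of its output, with high probability, in expected time

$$O\!\left(\epsilon^{-1}M\log^3 n+\epsilon^{-3}n\log^3 n+\epsilon^{-2}m\log n\right). \tag{1}$$

Here $M$ is the total number of edges in the instances and $m$ is the number of edges in their union. The algorithm extends SKIM [5], which handles reachability, and was later generalized by Cohen [4]. It keeps a weighted sample for every node, pauses and resumes Dijkstra searches, and moves sample entries among three classes. Its analysis bounds the number of such moves and, separately, the number of times a node's distance from the seeds can change.

Three recent papers treat related problems with a given seed budget. Spaeh et al. [15] point out that the analysis of SKIM overlooks correlations caused by reusing sketches. They obtain time $\tilde O(\epsilon^{-4}M)$ for reachability and bounded-hop influence by rebuilding the sketches in each round of a low-adaptivity greedy algorithm. Seddighin [14] and Zhang [16] give near-linear algorithms for the independent cascade model. Zhang reserves some seeds for stopping searches early, and his time bound scales as $\epsilon^{-3}$. Seddighin's algorithm is the closest to ours: it also runs greedy on a sample until the gains fall below a threshold and then resamples the residual problem.

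**Contributions.** We prove the approximation guarantee of [6], for every decay function, any number of instances, and all prefixes, with expected time

$$O\!\left(M\log^2 n+\epsilon^{-2}n\log^3 n+\epsilon^{-2}m\log^2 n\right). \tag{2}$$

We do so by replacing α-SKIM with a simpler algorithm. The only outside results used are a Chernoff bound and the running time of Dijkstra's algorithm.

In Section 2 we express influence as the probability of hitting a random ball. This is the reverse sampling of Borgs et al. [1] with a random radius, and it makes weighted samples unnecessary.

In Section 3 we present and analyze the algorithm. Sampling the residual problem under a halving threshold comes from [6]. Since we recompute distances only once per phase, no bound on distance updates is needed. The central step is Lemma 3.2, which shows that true marginal influences fall along with the sampled ones, although the seeds were chosen by looking at the sample.

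Two known ideas lie behind that lemma. Noise was used to make greedy covering insensitive to a single element by Gupta et al. [10], for differential privacy, and Gumbel noise serves a similar purpose in [3]. Passing from such stability to generalization by symmetry is standard in learning theory [2]. Our observation is that, with one Gumbel variable per node, adding a ball to the sample exactly *squares* its conditional probability of remaining uncovered.

The last term of (2) has one more logarithm than the last term of (1). Thus (2) implies (1) when $\epsilon\ge 1/\log n$, but not for all parameters. The reason is that (1) is misstated. The lemma of [6] on reverse Dijkstra runs gives $\epsilon^{-2}m\log^3 n$ for this term, and Appendix B exhibits inputs on which α-SKIM violates (1) and takes time $\Omega(\epsilon^{-2}m\log^2 n)$. So $\log^2 n$ is the smallest power with which the theorem of [6] can hold. We do not know whether some other algorithm attains (1) as printed.

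## 2. Distance-Based Model

The input consists of $\ell$ directed graphs $G^{(i)}=(V,E^{(i)})$ with positive edge lengths, and a non-increasing function $\alpha\ge0$ with $\alpha(\infty)=0$. We scale $\alpha$ so that $\alpha(0)=1$, and write

$$n=|V|\ge2,\qquad M=\sum_i|E^{(i)}|,\qquad m=\Bigl|\bigcup_i E^{(i)}\Bigr|.$$

Let $d^{(i)}_{uv}$ be the distance from $u$ to $v$ in $G^{(i)}$, and let $d^{(i)}_{Sv}=\min_{u\in S}d^{(i)}_{uv}$, which is $\infty$ for empty $S$. The *influence* of $S$ is

$$\mathrm{Inf}(S)=\frac1\ell\sum_{i=1}^{\ell}\sum_{v\in V}\alpha\bigl(d^{(i)}_{Sv}\bigr).$$

It is monotone and satisfies $|S|\le \mathrm{Inf}(S)\le n$. The *marginal influence* of a set or single node $A$ is $\mathrm{Inf}(A\mid S)=\mathrm{Inf}(S\cup A)-\mathrm{Inf}(S)$.

We charge unit time for arithmetic, logarithms, uniform random draws, and evaluations of $\alpha$.

### 2.1 Random Balls

Draw a *triple* $(v,i,\theta)$ uniformly from $V\times[\ell]\times(0,1]$. Its *ball* is

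$$R=\bigl\{u\in V:\ \alpha\bigl(d^{(i)}_{uv}\bigr)\ge\theta\bigr\}.$$

The ball contains $v$. Because $\alpha$ is non-increasing, it is a prefix of the order in which Dijkstra's algorithm scans nodes from $v$ in the reverse of $G^{(i)}$.

**Lemma 2.1.** *The ball $R$ meets $S$ if and only if $\alpha(d^{(i)}_{Sv})\ge\theta$. Moreover, for all $A,S\subseteq V$,*

$$\mathrm{Inf}(A\mid S)=n\Pr[R\text{ meets }A\text{ and misses }S].$$

*Proof.* The first claim holds because $\max_{u\in S}\alpha(d^{(i)}_{uv})=\alpha(d^{(i)}_{Sv})$. Averaging over the triple gives $\mathrm{Inf}(S)=n\Pr[R\text{ meets }S]$. Subtract this from the same identity for $S\cup A$. ∎

Once the distances from $S$ are known, we can therefore tell whether a ball meets $S$ without computing the ball.

## 3. Influence Maximization

Fix $\epsilon\in(0,1)$ and a constant $\gamma\ge1$, and set

$$\eta=\epsilon/14,\qquad k=\lceil 3(\gamma+2)\,\eta^{-2}\ln n\rceil .$$

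A *noise* variable $z$ has the Gumbel distribution $\Pr[z<x]=\exp(-2^{-x})$. It can be generated as $-\log_2(-\ln U)$ with $U$ uniform in $(0,1)$. We use two immediate properties:

$$\Pr[z<x-1]=\Pr[z<x]^2\quad\text{for all }x, \tag{3}$$

$$\Pr[\,|z|>x\,]\le 2\cdot 2^{-x}\quad\text{for }x\ge0. \tag{4}$$

In Algorithm 1, the *count* $c(u)$ is the number of currently stored balls that contain $u$, with multiplicity. The *score* of $u$ is $c(u)+z_u$. Ties have probability zero and are ignored.

> **Algorithm 1: Noisy Greedy**
>
> Start with an empty seed sequence $S$. For $\tau=n,\ n/2,\ \dots,\ n/2^{\lceil\log_2 n\rceil}$, run the following *phase*.
>
> 1. Discard all stored balls. Compute the distances from $S$ in every instance.
> 2. Draw $N=kn/\tau$ independent triples. Compute and store the balls of those with $\alpha(d^{(i)}_{Sv})<\theta$.
> 3. Draw independent noise $z_u$ for every node $u$.
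> 4. While $S\ne V$, find the node $u\notin S$ of highest score. If $\tau>1$ and this score is below $k$, end the phase. Otherwise append $u$ to $S$ and delete the stored balls that contain $u$.
>
> Return $S$.

Only the last phase has $\tau\le1$, and it appends all remaining nodes. Throughout Step 4, the stored balls are exactly the balls drawn in this phase that miss the current seed set. In particular, seeds have count zero.

Section 3.1 shows that each sample is accurate, which yields the approximation ratio. Section 3.2 shows that marginal influences stay proportional to $\tau$, which yields the running time.

### 3.1 Accuracy of the Samples

For a phase that starts with seed set $S$, define

$$f(A)=\mathrm{Inf}(A\mid S),\qquad \hat f(A)=\frac{\tau}{k}\cdot\#\{\text{balls stored in Step 2 that meet }A\}.$$

The next lemma covers all sets $A$ at once, so it also applies to sets chosen after seeing the sample.

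**Lemma 3.1.** *With probability at least $1-6n^{-\gamma}$, in every phase we have $|z_u|\le\eta k$ for all $u$, and*

$$|\hat f(A)-f(A)|\le\eta\,\bigl(f(A)+\tau|A|\bigr)\quad\text{for all }A\subseteq V. \tag{5}$$

*Proof.* Condition on the earlier phases and fix a nonempty $A$. By Lemma 2.1, $X=k\hat f(A)/\tau$ is binomial with mean $\mu=kf(A)/\tau$. The Chernoff bound states that

$$\Pr[\,|X-\mu|\ge\lambda\,]\le2\exp\bigl(-\lambda^2/(2\mu+\lambda)\bigr)\quad\text{for }\lambda>0.$$

Take $\lambda=\eta(\mu+k|A|)$, so that $2\mu+\lambda\le3(\mu+k|A|)$. Then (5) fails for $A$ with probability at most $2\exp(-\eta^2k|A|/3)\le2n^{-(\gamma+2)|A|}$.

There are at most $n^a$ sets of size $a$, so these probabilities sum to at most $4n^{-\gamma-1}$. By (4), some $|z_u|$ exceeds $\eta k$ with probability at most $2n\cdot2^{-\eta k}\le2n^{-\gamma-1}$. Finally, there are at most $n$ phases. ∎

### 3.2 Decrease of Marginal Influence

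At the end of a phase, all counts are small. This alone does not make the marginal influence of a node $u$ small, since the new seeds might hit the sampled balls containing $u$ and few others. The noise rules this out in expectation.

**Lemma 3.2.** *Let a phase with $\tau>1$ start from a fixed seed set $S$ and end with $S'$. Then, for every node $u$,*

$$\mathsf E\,[\mathrm{Inf}(u\mid S')]\le 2\tau+\tfrac14\,\mathrm{Inf}(u\mid S).$$

*Proof.* Draw one more independent triple, with ball $R$. Let $S''$ be the result of running the phase on all $N+1$ triples with the same noise. Let $\mathcal E$ be the event that $R$ contains $u$ and misses $S$.

Condition on all the triples and on the noise of the nodes outside $R$. Let $y$ be the conditional probability that $R$ contains $u$ and misses $S'$. We claim that the conditional probability that $R$ contains $u$ and misses $S''$ is $y^2$. Outside $\mathcal E$ both probabilities are zero, so assume $\mathcal E$.

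Consider a *reference run* of Step 4 in which the nodes of $R$ are not eligible for selection. This run is determined by the conditioning. The actual run avoids $R$ if and only if, along the reference run, each $w\in R$ scores below the selected node at every selection and below $k$ at the end. Hence there are numbers $b_w$, determined by the conditioning, such that

$$R\text{ misses }S'\iff z_w<b_w\ \text{ for all }w\in R.$$

Storing the extra ball does not change the selections of the reference run, and it raises the count of each $w\in R$ by exactly one throughout that run. Therefore

$$R\text{ misses }S''\iff z_w<b_w-1\ \text{ for all }w\in R.$$

The $z_w$ are independent, so the claim follows from (3).

Now remove the conditioning. The run on $N+1$ triples treats them symmetrically, so the final count of $u$ in that run has expectation $(N+1)\,\mathsf E[y^2]$. By the stopping rule, this count is either zero or less than $k-z_u$. Since (4) gives $\mathsf E|z_u|<3\le k$, we obtain

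$$n\,\mathsf E[y^2]\le \frac{2kn}{N}=2\tau .$$

Finally, $R$ is independent of $S'$, and $y\le y^2+\frac14\mathbf 1_{\mathcal E}$. Lemma 2.1 gives

$$\mathsf E\,[\mathrm{Inf}(u\mid S')]=n\,\mathsf E[y]\le 2\tau+\tfrac n4\Pr[\mathcal E]=2\tau+\tfrac14\,\mathrm{Inf}(u\mid S).\qquad∎$$

### 3.3 Analysis

**Theorem 3.3.** *With probability at least $1-6n^{-\gamma}$, for every $s\in[n]$, the set $S_s$ of the first $s$ seeds returned by Algorithm 1 satisfies*

$$\mathrm{Inf}(S_s)\ge\bigl(1-(1-1/s)^s-\epsilon\bigr)\max_{|U|=s}\mathrm{Inf}(U).$$

*Proof.* Assume the conclusion of Lemma 3.1. Fix $s$ and an optimal set $U$ of size $s$. Put $\mathrm{OPT}=\mathrm{Inf}(U)$ and $q=1-1/s$. We apply the usual greedy argument [13] within each phase and then combine the phases.

Consider a phase that starts with $S$ and contributes a set $A$ of $a\ge1$ seeds to $S_s$. Suppose it has selected $B$ so far, and let $D=\hat f(U)-\hat f(B)$. At least $kD/\tau$ stored balls meet $U$, so the largest count is at least $kD/(\tau s)$. The next seed has a count within $2\eta k$ of the largest. Selecting it therefore replaces $D$ by at most $qD+2\eta\tau$. After $a$ selections,

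$$\hat f(A)\ge(1-q^a)\hat f(U)-2\eta\tau a .$$

Apply (5) to both $A$ and $U$, and use $(1-q^a)s\le a$:

$$f(A)\ge(1-q^a)(1-\eta)f(U)-\eta\bigl(f(A)+4\tau a\bigr).$$

Define $\mathrm{gap}(S)=(1-\eta)\mathrm{OPT}-\mathrm{Inf}(S)$. By monotonicity, $(1-\eta)f(U)\ge\mathrm{gap}(S)$, and so

$$\mathrm{gap}(S\cup A)=\mathrm{gap}(S)-f(A)\le q^a\,\mathrm{gap}(S)+\eta\bigl(f(A)+4\tau a\bigr).$$

Iterating over the phases that contribute to $S_s$ yields

$$\mathrm{gap}(S_s)\le q^s\,\mathrm{OPT}+\eta\sum_{\text{phases}}\bigl(f(A)+4\tau a\bigr). \tag{6}$$

The terms $f(A)$ sum to $\mathrm{Inf}(S_s)\le\mathrm{OPT}$. In a phase with $\tau>1$, every seed has count at least $(1-\eta)k$ when selected. Hence

$$(1-\eta)\tau a\le\hat f(A)\le(1+\eta)f(A)+\eta\tau a,$$

which gives $\tau a\le2f(A)$. In the last phase, $\tau a\le s\le\mathrm{OPT}$. The terms $\tau a$ thus sum to at most $3\,\mathrm{OPT}$, and the sum in (6) is at most $13\,\mathrm{OPT}$. We conclude that $\mathrm{Inf}(S_s)\ge(1-q^s-14\eta)\,\mathrm{OPT}$. ∎

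**Theorem 3.4.** *Algorithm 1 runs in expected time*

$$O\!\left(M\log^2 n+\epsilon^{-2}n\log^3 n+\epsilon^{-2}m\log^2 n\right).$$

The proof, in Appendix A, applies Lemma 3.2 and adds up the costs of the four steps.

## 4. Conclusion

A seed sequence with the greedy guarantee on every prefix, up to $\epsilon$, can be computed from $O(\log n)$ unweighted samples, each discarded after one phase. The dependence of the seeds on the sample is handled by a union bound for the approximation ratio and by identity (3) for the running time. Lemmas 3.1 and 3.2 use no property of graphs, so they apply equally to the probability of hitting any nonempty random set.

## Appendix A. Running Time of Noisy Greedy

*Proof of Theorem 3.4.* We first show that $\mathsf E[\mathrm{Inf}(u\mid S)]\le8\tau$ at the start of every phase, for every node $u$. This holds for $\tau=n$. If it holds for one phase, then Lemma 3.2 bounds the expectation at the start of the next by $2\tau+8\tau/4=8(\tau/2)$.

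By Lemma 2.1, the expected number of balls stored in a phase that contain $u$ is therefore at most $(N/n)\cdot8\tau=8k$.

In $O(M\log n)$ preprocessing time we build, for each instance, its adjacency lists in both directions and a sorted list of its non-isolated nodes. An isolated node needs no search: its ball is itself, and its distance from $S$ is $0$ or $\infty$. A phase then has the following costs.

- **Distances.** One multi-source Dijkstra computation per instance takes $O(M\log n)$ time in total.
- **Draws.** There are $N\le2kn$ triples, and each is tested with an $O(\log n)$ lookup. Drawing the noise takes $O(n)$ time.
- **Balls.** We run reverse Dijkstra until the next distance $d$ has $\alpha(d)<\theta$, and afterwards reset only the labels we touched. Fibonacci heaps [9] take amortized time $O(1)$ per insertion or key decrease and $O(\log n)$ per extraction. A ball thus costs $O(\deg(u)+\log n)$ for each of its members $u$, where $\deg(u)$ is the in-degree of $u$ in $\bigcup_iE^{(i)}$. The expected total is $O(k(m+n\log n))$.
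- **Selection.** We keep the scores in a heap and list, for each node, the balls that contain it. Each ball is deleted at most once, at the cost of one heap update per member. The expected total is $O(kn\log n)$.

A phase takes expected time $O(M\log n+km+kn\log n)$. The theorem follows because there are $O(\log n)$ phases and $k=O(\epsilon^{-2}\log n)$. ∎

## Appendix B. The Stated Running Time of α-SKIM

This appendix justifies the correction to (1). It is not used in the proofs above.

**Proposition B.1.** *Let $\epsilon=1/\log^2n$. There are inputs with $\ell=1$ and $m=\Theta(n^{4/3})$ on which α-SKIM, with its parameter $k=\Theta(\epsilon^{-2}\log n)$, takes time $\Omega(\epsilon^{-2}m\log^2n)=\Omega(m\log^6n)$ with high probability. On these inputs, (1) is $O(m\log^5n)$.*

*Proof.* Let $\alpha$ equal $1$ on all finite distances. In this case α-SKIM operates as follows.

- It assigns the ranks $1/n,\dots,n/n$ to the nodes in random order and repeatedly halves a threshold $\tau$. A node is *sampled* once its rank is at most $1/\tau$.
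- It runs a complete reverse search from each sampled node that the seeds do not yet reach.
- It estimates the size of a set by $\max\{1,\tau\}$ times the number of sampled nodes in it.
- It selects a node only if that node's estimated marginal influence is at least $k\tau$ and at least the queue priority of every other candidate. A candidate's priority is at least the smaller of its estimated and exact marginal influence.

For an integer $L$, take a complete directed graph $K$ on $h=16^L$ nodes and *hubs* $a_1,\dots,a_L$. Hub $a_t$ has edges to $n_t=4^{t+1}h$ leaves of its own. A quarter of the leaves of each hub are *shared*, meaning that they also receive an edge from one fixed node of $K$. Then $n=\Theta(64^L)$ and $m=\Theta(h^2)=\Theta(n^{4/3})$.

Suppose the seeds are $a_{t+1},\dots,a_L$. Then $a_t$ has marginal influence $n_t+1$. Every other node has less than $n_t/3$; for a node of $K$, the value is $h\sum_{j=0}^t4^j$.

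The Chernoff bound also holds for sampling without replacement [11]. Since $k\gg\log n$, with high probability every set $B$ in a fixed family of polynomial size has estimate $|B|\pm o(|B|+k\tau)$ at all thresholds. Apply this to the shared leaves of each hub, and to the set of nodes newly reached by each node given each seed set $\{a_{t+1},\dots,a_L\}$.

When the seed following $a_L,\dots,a_{t+1}$ is selected, its estimate is at least $k\tau$. Hence $k\tau\le(1+o(1))n_t$, and all the relevant estimation errors are $o(n_t)$. The selected node must therefore be $a_t$. By that time, $(1/4-o(1))\,n_t/\max\{1,\tau\}=\Omega(k)$ of its shared leaves have been sampled. Each of them has started a reverse search through all $\Theta(m)$ edges of $K$.

By induction this happens for $t=L,\dots,1$. The total time is $\Omega(kLm)=\Omega(\epsilon^{-2}m\log^2n)$. ∎
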